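# Remarks on Simulation from Lipschitz-Minimal Interpolants: Lower Bounds and Optimal Rates for Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how accurately the trajectories of a contracting system can be predicted, for all time, from non-adaptive samples of its vector field. The fields considered are globally $L$-Lipschitz, leave a compact convex set invariant, and contract Euclidean distances according to a convex rate function of slope at most $L/16$. For every sample in every dimension, the best worst-case error from noise-free data equals, within absolute constants, the length of the longest sample-free tube of a prescribed shape. Lipschitz-minimal interpolation attains this error once dissipativity and invariance constraints are added. Without them, an example on a grid with two extra points shows that every exact minimizer can have an error of the same order as the upper bound of de Oliveira, Wang, Manchester and Sontag. For a cubic rate function and $N$ points in a three-dimensional cube, that order is $N^{-1/9}$. The optimal order is $N^{-1/6}$ on the same points and $(\log N/N)^{1/5}$ on uniform random points, and no non-adaptive sample improves on $N^{-1/5}$.

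## I. Introduction

A model of a dynamical system is often fitted to values of the vector field and then used for simulation. The usual analysis bounds the error in the field uniformly, and then treats it as a disturbance acting on a stable system. De Oliveira, Wang, Manchester and Sontag [1] do this for the interpolant with the smallest Lipschitz constant. For an $L$-Lipschitz system with incremental gain $\gamma$, sampled with covering radius $h$ and noise level $\varepsilon$, the proof of their Proposition 1 bounds the simulation error by

$$\gamma(2Lh+2\varepsilon),\tag{1}$$

provided that the simulated trajectory stays in the sampled domain.

The first step of this analysis is sharp up to a constant. It is classical that the covering radius governs uniform recovery of Lipschitz functions [2], [3], and the same principle underlies set-membership identification [4]. Lower bounds are also known for estimating a vector field from noisy trajectories [5] and for estimating reachable sets [6]. Contraction [7] has been imposed as a constraint when fitting vector fields [8], and has been used to prove generalization from a single trajectory [9]. To our knowledge, none of this work determines the best simulation error obtainable from given samples of the field.

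The first contribution of this note is to determine that error for the class of $L$-Lipschitz fields that leave a compact convex domain invariant and contract Euclidean distances at a convex rate $\alpha=\gamma^{-1}$ of slope at most $L/16$. Let $H_2$ be the largest $\ell$ for which some segment of length $\ell$ in the domain stays at distance at least $\sqrt{\ell\alpha(\ell)/L}$ from the sample. Theorems 1 and 2 show that, without noise,

$$\tfrac1{12}H_2\ \le\ \text{best worst-case simulation error}\ \le\ 15H_2 .$$

They also give the sharp dependence on noise. The upper bound comes from a cancellation between two dissipative fields that agree at three points near a line (Lemma 1). Square-root estimates are familiar in the perturbation theory of one-sided Lipschitz systems [10], but we have not seen this cancellation before. The lower bound uses the standard method of two indistinguishable instances [2].

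The second contribution is an example, on a grid with two extra points, that locates the loss in (1). If only the stability hypothesis of [1] is assumed, no method improves the order of (1) on this sample. If the system is contracting, better methods exist, yet every Lipschitz-minimal interpolant can still have an error of order (1). We then show that uniform random points in a cube are optimal among non-adaptive samples, up to a logarithmic factor in their number. Point sets that pass close to every long segment are studied in discrete geometry as dense forests [11].

## II. Theoretical Setup and Preliminaries

### A. Preliminary Definitions

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf d$ is the Euclidean distance between points or sets, and $s_+=\max(s,0)$. The domain $\mathcal D\subset\mathbb R^n$ is compact and convex with nonempty interior. The sample is $\mathbf x=\{x_1,\dots,x_N\}\subset\mathcal D$, with covering radius $h=\max_{x\in\mathcal D}\mathbf d(x,\mathbf x)$. An *$\varepsilon$-noisy dataset* of a field $g$ consists of pairs $(x_i,y_i)$ with $\|y_i-g(x_i)\|\le\varepsilon$.

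**Standing assumption.** We fix $L>0$ and a convex, strictly increasing, $(L/16)$-Lipschitz function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. We write $\gamma=\alpha^{-1}$.

The main example is $\alpha(s)=\lambda s^q$ on $[0,1]$, continued along its tangent, with $q\ge1$ and $L\ge16q\lambda$. Exponential contraction is the case $q=1$, and cubic damping gives $q=3$.

We call a field $g:\mathbb R^n\to\mathbb R^n$

- *inward* if $\langle g(x),\nu\rangle\le0$ for every $x\in\partial\mathcal D$ and every outer normal $\nu$ at $x$;
- *dissipative* if $\langle g(x)-g(x'),x-x'\rangle\le0$ for all $x,x'\in\mathbb R^n$;
- *$\alpha$-contracting* if $\langle g(x)-g(x'),x-x'\rangle\le-\|x-x'\|\,\alpha(\|x-x'\|)$ for all $x,x'\in\mathbb R^n$.

By Nagumo's theorem [12], a Lipschitz field is inward exactly when $\mathcal D$ is forward invariant. As in [1], $g$ is *$\delta$BIBO stable with gain $\gamma$* if any two solutions of $\dot x=g(x)+u$, with the same initial state and bounded inputs $u^a,u^b$, stay within $\gamma(\|u^a-u^b\|_\infty)$ of each other.

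Among inward fields that are $L$-Lipschitz on $\mathbb R^n$, let $\mathcal B$ consist of those that are $\delta$BIBO stable with gain $\gamma$, and $\mathcal C$ of those that are $\alpha$-contracting. For $g\in\mathcal C$, the distance $R$ between two forced solutions satisfies $\dot R\le-\alpha(R)+\|u^a-u^b\|$. Hence $\mathcal C\subset\mathcal B$, and an equilibrium of $g\in\mathcal C$ attracts all unforced solutions.

### B. Problem statement

Let $x_g(t;x_0)$ be the solution of $\dot x=g(x)$ starting at $x_0$. The simulation error of a model $f$ is

$$\mathcal S(f,g)=\sup_{x_0\in\mathcal D,\ t\ge0}\|x_f(t;x_0)-x_g(t;x_0)\|.$$

More generally, a *method* is any map from datasets on $\mathbf x$ to predictions $\hat x(t;x_0)$, which need not solve a differential equation. The best worst-case error over a class $\mathcal G$ is

$$E(\mathcal G,\mathbf x,\varepsilon)=\inf_{\text{methods}}\ \sup\ \|\hat x(t;x_0)-x_g(t;x_0)\|.$$

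The supremum runs over $g\in\mathcal G$, its $\varepsilon$-noisy datasets, $x_0\in\mathcal D$ and $t\ge0$. We will bound $E$ using the following replacement for the covering radius.

**Definition 1 (Empty tube length).** Let

$$r_1(\ell)=\alpha(\ell)/L,\qquad r_2(\ell)=\sqrt{\ell\alpha(\ell)/L}.$$

For $j=1,2$, let $H_j$ be the supremum of those $\ell>0$ for which $\mathcal D$ contains a segment $I$ of length $\ell$ with $\mathbf d(I,\mathbf x)\ge r_j(\ell)$.

Both functions $r_j$ are increasing, and $r_1(\ell)\le r_2(\ell)\le\ell/4$. Since $\mathbf d(I,\mathbf x)\le h$, we always have $H_j\le r_j^{-1}(h)$.

Two $L$-Lipschitz fields that agree within distance $r$ of a point can differ there by $2Lr$. For dissipative fields, the quantity that drives their trajectories apart turns out to be of second order in $r$.

**Lemma 1.** *Let $f,g$ be dissipative and $L$-Lipschitz on $\mathbb R^n$. Let $v$ be a unit vector and $m_{k+1}=m_k+d_kv$, where $d_k\ge\ell>0$ for $k=0,\dots,3$. Suppose that for $k=1,2,3$ there is a vector $\xi_k$ with $\|\xi_k\|\le r$ and $\|(f-g)(m_k+\xi_k)\|\le\zeta$. Then*

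$$\langle f(m_4)-g(m_0),v\rangle\le\frac{8Lr^2}{\ell}+\Big(1+\frac{2r}{\ell}\Big)\zeta .$$

*Proof.* Put $e=Lr^2/\ell$. For $\varphi\in\{f,g\}$ define

$$p_\varphi(k)=\langle\varphi(m_k),v\rangle,\qquad D_\varphi(k)=\frac{\varphi(m_{k+1})-\varphi(m_k)}{d_k}.$$

Let $k\in\{1,3\}$ and $\|\xi\|\le r$. Dissipativity gives $\langle\varphi(m_{k+1})-\varphi(m_k+\xi),\,d_kv-\xi\rangle\le0$. Dividing by $d_k$ and using $\|\varphi(m_k+\xi)-\varphi(m_k)\|\le Lr$, we get

$$p_\varphi(k+1)-\langle\varphi(m_k+\xi),v\rangle\le\langle D_\varphi(k),\xi\rangle+e.$$

In the same way, for $\psi\in\{f,g\}$, the inequality $\langle\psi(m_k+\xi)-\psi(m_{k-1}),\,d_{k-1}v+\xi\rangle\le0$ gives

$$\langle\psi(m_k+\xi),v\rangle-p_\psi(k-1)\le-\langle D_\psi(k-1),\xi\rangle+e.$$

Add these two inequalities for each of the choices $(\varphi,\psi,k,\xi)=(f,g,1,\xi_1)$, $(g,g,1,-\xi_1)$, $(f,g,3,\xi_3)$ and $(f,f,3,-\xi_3)$. The results are

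$$
\begin{aligned}
p_f(2)-p_g(0)&\le\zeta+\langle D_f(1)-D_g(0),\xi_1\rangle+2e,\\
p_g(2)-p_g(0)&\le-\langle D_g(1)-D_g(0),\xi_1\rangle+2e,\\
p_f(4)-p_g(2)&\le\zeta+\langle D_f(3)-D_g(2),\xi_3\rangle+2e,\\
p_f(4)-p_f(2)&\le-\langle D_f(3)-D_f(2),\xi_3\rangle+2e.
\end{aligned}
$$

In their sum, $p_f(2)$, $p_g(2)$, $D_g(0)$ and $D_f(3)$ cancel:

$$2\big(p_f(4)-p_g(0)\big)\le2\zeta+8e+\langle D_f(1)-D_g(1),\xi_1\rangle+\langle D_f(2)-D_g(2),\xi_3\rangle.$$

At $m_1,m_2,m_3$ we have $\|f-g\|\le2Lr+\zeta$. Each of the last two terms is therefore at most $2r(2Lr+\zeta)/\ell=4e+2r\zeta/\ell$. Dividing by two proves the lemma. ∎

## III. Optimal Simulation Error

### A. Dissipative Lipschitz-minimal interpolation

The Lipschitz-minimal problem of [1] is

$$\text{minimize }\ \mathrm{Lip}(f)\quad\text{subject to}\quad\max_i\|f(x_i)-y_i\|\le\varepsilon.\tag{2}$$

We consider fields on $\mathbb R^n$ and add two convex constraints:

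$$\text{minimize }\ \mathrm{Lip}(f)\quad\text{subject to}\quad\max_i\|f(x_i)-y_i\|\le\varepsilon,\quad f\text{ dissipative and inward}.\tag{3}$$

Problem (3) requires no knowledge of $L$ or $\alpha$.

**Theorem 1.** *Consider an $\varepsilon$-noisy dataset of some $g\in\mathcal C$. Then: (i) problem (3) has a solution, and every solution is $L$-Lipschitz; and (ii) every $L$-Lipschitz feasible point $f$ of (3) satisfies*

$$\mathcal S(f,g)\le15H_2+\gamma(3\varepsilon).$$

*Proof.* The field $g$ is feasible, so the optimal value is at most $L$. Existence follows as in [1]. A minimizing sequence is equi-Lipschitz and bounded at $x_1$, so a subsequence converges locally uniformly. The constraints pass to the limit, and $\mathrm{Lip}$ is lower semicontinuous. This proves (i).

For (ii), fix $\ell>H_2$ and $x_0\in\mathcal D$. Write $x=x_f(t;x_0)$, $x'=x_g(t;x_0)$ and $R=\|x-x'\|$. Both trajectories stay in $\mathcal D$. Consider a time at which $R>15\ell+\gamma(3\varepsilon)$, and set

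$$v=(x-x')/R,\qquad m_0=x-7\ell v,\qquad m_4=x.$$

For $k=1,2,3$, the segment $\{m_0+sv:(2k-1)\ell\le s\le2k\ell\}$ lies in $\mathcal D$ and has length $\ell>H_2$. It therefore contains a point $m_k$ within $r=r_2(\ell)$ of a sample point. At sample points, $\|f-g\|\le2\varepsilon$. Since $Lr^2/\ell=\alpha(\ell)$ and $r\le\ell/4$, Lemma 1 gives

$$\langle f(x)-g(m_0),v\rangle\le8\alpha(\ell)+3\varepsilon.$$

Contraction of $g$ gives $\langle g(m_0)-g(x'),v\rangle\le-\alpha(R-7\ell)$. Adding the two,

$$\dot R=\langle f(x)-g(x'),v\rangle\le-\alpha(R-7\ell)+8\alpha(\ell)+3\varepsilon<0.$$

The last inequality holds because $R-7\ell>8\ell+\gamma(3\varepsilon)$ and a convex function vanishing at zero is superadditive. As $R(0)=0$, it follows that $R\le15\ell+\gamma(3\varepsilon)$ at all times. Now let $\ell\downarrow H_2$. ∎

Notice that the model need not be strictly contracting. It need not be an exact minimizer either, as long as its Lipschitz constant is at most $L$.

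### B. A lower bound for every method

Our examples share some notation. Given $\ell>0$, put

$$\Lambda=\frac{\alpha(\ell)}{\ell}\le\frac L{16},\qquad A(s)=\Lambda s+\frac L{16}(s-\ell)_+,\qquad\theta(t)=\operatorname{sign}(t)\,(|t|-\ell/2)_+.$$

The function $\theta$ is nondecreasing and $1$-Lipschitz, and it increases by at least $(s-\ell)_+$ over any interval of length $s$. We use $\Delta$ for the difference of a quantity between two points.

**Lemma 2.** *We have $\alpha\le A$. Moreover, let $v$ be a unit vector and $\tau=\langle\Delta x,v\rangle$. A field $g$ is $\alpha$-contracting if, for all pairs of points,*

$$\langle\Delta g,\Delta x\rangle\le-|\tau|A(|\tau|)-\tfrac L{16}\big(\|\Delta x\|^2-\tau^2\big).\tag{4}$$

*Proof.* The bound $\alpha\le A$ follows from convexity on $[0,\ell]$ and from the Lipschitz bound beyond $\ell$. For $s\ge t\ge0$,

$$s\alpha(s)-t\alpha(t)=s\big(\alpha(s)-\alpha(t)\big)+(s-t)\alpha(t)\le\tfrac L{16}(s^2-t^2).$$

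Apply this with $s=\|\Delta x\|$ and $t=|\tau|$. ∎

**Theorem 2.** *For any sample $\mathbf x\subset\mathcal D$ and any $\varepsilon\ge0$, let*

$$Q=\max\big\{H_2,\ \min\{\gamma(4\varepsilon),\operatorname{diam}\mathcal D\}\big\}.$$

*Then: (i) $Q/12\le E(\mathcal C,\mathbf x,\varepsilon)\le16Q$, and every solution of (3) achieves the upper bound; and (ii) $E(\mathcal B,\mathbf x,\varepsilon)\ge H_1/12$.*

*Proof.* The upper bound follows from Theorem 1 and the fact that $\mathcal S(f,g)\le\operatorname{diam}\mathcal D$ for inward fields.

For the lower bounds, take a segment $I=\{c+tv:|t|\le\ell/2\}\subset\mathcal D$ with $\|v\|=1$. Fix $j\in\{1,2\}$ and let $r=r_j(\ell)$. Writing $x=c+tv+w$ with $w\perp v$, define

$$\phi(x)=\frac{\alpha(\ell)}4\Big(1-\frac{2|t|}{\ell}-\frac{\|w\|}{r}\Big)_+,\qquad g_\pm(x)=-\frac{5\Lambda}2(x-c)-\frac L2\big(\theta(t)v+w\big)\pm\phi(x)v.$$

With $\tau=\Delta t$, $\omega=\Delta w$ and $\beta=\alpha(\ell)/(4r)\le L/4$, we have

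$$|\Delta\phi|\le\tfrac\Lambda2|\tau|+\beta\|\omega\|.$$

Thus $\mathrm{Lip}(g_\pm)\le3\Lambda+L/2+\beta\le L$.

To see that $g_\pm$ is inward, let $P$ be the nearest-point projection onto $I$. Then

$$g_\pm(x)=\frac{5\Lambda}2\Big(c\pm\frac{2\phi(x)}{5\Lambda}v-x\Big)+\frac L2(Px-x).$$

Since $2\phi/(5\Lambda)\le\ell/10$, both terms point from $x$ towards points of $I\subset\mathcal D$.

Suppose $j=2$. Then $\beta^2=\Lambda L/16$, so $\beta|\tau|\|\omega\|\le\Lambda\tau^2+\frac L{64}\|\omega\|^2$. Substituting this into

$$\langle\Delta g_\pm,\Delta x\rangle\le-2\Lambda\tau^2-\tfrac L2|\tau|(|\tau|-\ell)_++\beta|\tau|\|\omega\|-\tfrac L2\|\omega\|^2$$

gives (4). Hence $g_\pm\in\mathcal C$.

Suppose $j=1$, so that $\beta=L/4$. Along two solutions of the same field with inputs $u^a,u^b$, the function $W=|\tau|+\|\omega\|$ satisfies, at almost every time,

$$
\begin{aligned}
\dot W&\le-2\Lambda|\tau|-\tfrac L2(|\tau|-\ell)_+-\tfrac L4\|\omega\|+\sqrt2\,\|u^a-u^b\|\\
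&\le-2\alpha(W)+\sqrt2\,\|u^a-u^b\|.
\end{aligned}
$$

Here we used $\alpha(W)\le A(|\tau|)+\frac L{16}\|\omega\|$. If the initial states agree, then $\|\Delta x\|\le W\le\gamma(\|u^a-u^b\|_\infty)$. Hence $g_\pm\in\mathcal B$. With zero inputs, the same inequality shows that an equilibrium attracts all solutions.

In both cases, substitution shows that $g_\pm$ vanishes at $c\pm\ell v/12$. The trajectories of $g_+$ and $g_-$ therefore converge to points at distance $\ell/6$. If the two fields have a dataset in common, every method has error at least $\ell/12$ on one of them.

If $\mathbf d(I,\mathbf x)\ge r$, then $\phi$ vanishes on $\mathbf x$, and the fields have the same noise-free dataset. This gives the lower bounds $H_2/12$ and $H_1/12$. Finally, if $\varepsilon>0$, take $j=2$ and any segment of length $\ell=\min\{\gamma(4\varepsilon),\operatorname{diam}\mathcal D\}$. Then $0\le\phi\le\varepsilon$, so the values of $(g_++g_-)/2$ form an $\varepsilon$-noisy dataset of both fields. ∎

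The constants do not depend on the dimension, the domain or the sample. The proof also shows that locating the equilibrium is already as hard, in the worst case over $\mathcal C$ and up to a constant, as predicting all trajectories.

### C. An example where every Lipschitz-minimal interpolant fails

Problem (2) usually has many solutions, and one might hope that a careful choice among them would be optimal. The next result rules this out.

Let $n\ge2$ and $\mathcal D=[-1,1]^n$. For an even integer $M\ge\sqrt n$, divide $\mathcal D$ into $M^n$ equal cubes. Let $\mathbf x_M$ consist of their centers and the two points $\pm e_2$, where $e_i$ is the $i$th coordinate vector. Its covering radius is $h=\sqrt n/M\le1$.

**Theorem 3.** *For the sample $\mathbf x_M$ and $\varepsilon=0$:*

*(i) $E(\mathcal B,\mathbf x_M,0)\ge\frac1{12}\min\{2,\gamma(Lh/\sqrt2)\}$;*

*(ii) $\min\{2,r_2^{-1}(h/\sqrt2)\}\le H_2\le r_2^{-1}(h)$;*

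*(iii) there is a $g\in\mathcal C$ for which every solution $f$ of (2) satisfies $f(0)=0$ and*

$$\lim_{t\to\infty}\|x_f(t;0)-x_g(t;0)\|=\tfrac12\min\{1,\gamma(Lh/12)\}.$$

*Proof.* Put $r=h/\sqrt2$. Every center is at distance at least $\sqrt{n-1}/M\ge r$ from every coordinate axis. Hence $[-e_1,e_1]$ is at distance at least $r$ from $\mathbf x_M$, and $H_j\ge\min\{2,r_j^{-1}(r)\}$. Together with Theorem 2 and $H_2\le r_2^{-1}(h)$, this proves (i) and (ii).

For (iii), let $\ell=\min\{1,\gamma(Lh/12)\}$, $a=\alpha(\ell)$ and $\eta=2a^2/L$. Then

$$a\le\Lambda\le L/16,\qquad a\le Lr/8,\qquad\eta\le\eta/r\le a/4.$$

Write $x=(t,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and $\Delta x=(\tau,\sigma,\omega)$. Let $[s]$ denote $s$ clipped to $[-1,1]$. Define

$$
\begin{aligned}
g_0(x)&=\Big(-2\Lambda t-\tfrac L8\theta(t)+a(1-|s|),\ -\tfrac L2s,\ -\tfrac L8w\Big),\\
g(x)&=g_0(x)-\eta\,[s]\,\big(1-\|(t,w)\|/r\big)_+\,e_2 .
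\end{aligned}
$$

We first check that $g\in\mathcal C$. Put $L_0=L/2+\eta$, so that $L_0^2\ge L^2/4+2a^2$. Then

$$\|\Delta g_0\|^2\le\Big(\tfrac L4\|(\tau,\omega)\|+a|\sigma|\Big)^2+\tfrac{L^2}4\sigma^2\le L_0^2\|\Delta x\|^2-\tfrac{L^2}8\|(\tau,\omega)\|^2.\tag{5}$$

Hence $\mathrm{Lip}(g)\le L_0+\eta+\eta/r\le L$. The field is inward on the faces $t=\pm1$ because $0\le a(1-|s|)\le\Lambda$ there, and on the other faces by inspection. Since $[s]$ is nondecreasing and bounded by one in absolute value,

$$\langle\Delta g,\Delta x\rangle\le-2\Lambda\tau^2-\tfrac L8|\tau|(|\tau|-\ell)_+-\tfrac L2\sigma^2-\tfrac L8\|\omega\|^2+\tfrac{5a}4|\sigma\tau|+\tfrac a4|\sigma|\|\omega\|.$$

The last two terms sum to at most $\Lambda(\tau^2+\sigma^2+\|\omega\|^2)$. As $\Lambda\le L/16$, inequality (4) follows. Thus $g\in\mathcal C$, and its equilibrium is $\ell e_1/2$.

Next we show that the data have Lipschitz constant exactly $L_0$. There are three kinds of pairs.

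- For the two extra points, $g(\pm e_2)=\mp L_0e_2$, so the difference quotient is $L_0$.
- At the centers $g=g_0$, so (5) bounds the quotient of two centers by $L_0$.
- For a center and an extra point, the second component of $\Delta g_0$ has magnitude at most $L$. Replacing $g_0$ by $g$ increases the squared difference by at most $2L\eta+\eta^2\le5a^2\le L^2r^2/8$. The last term of (5) absorbs this increase, since $\|(\tau,\omega)\|\ge r$.

By Kirszbraun's theorem [13], a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Every solution $f$ of (2) is therefore $L_0$-Lipschitz, whether (2) is posed on $\mathcal D$ or on $\mathbb R^n$. So $f(0)$ lies in both closed balls of radius $L_0$ centered at $\pm L_0e_2$, which forces $f(0)=0$. The simulation from the origin never moves, while the true solution tends to $\ell e_1/2$. ∎

Since $\gamma$ is concave, the errors in (i) and (iii) are within an absolute factor of (1) whenever (1) is at most one. The set $\{0\}$ is invariant for $f$, so the example falls under Proposition 1 of [1].

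### D. The problem under random sampling

A grid leaves long empty corridors between its rows. Random points avoid this, at the cost of a logarithmic factor.

**Theorem 4.** *Let $n\ge2$, $\mathcal D=[-1,1]^n$, $0<\ell\le1$ and $V=\ell\,r_2(\ell)^{n-1}$. There is a constant $C_n$, depending only on $n$, such that:*

*(i) every sample with $N<2^{-n}/V$ has $H_2\ge\ell$;*

*(ii) an i.i.d. uniform sample with $N\le\log(1/V)/(4V)$ has $H_2\ge\ell$ with probability at least $1-2^n\sqrt V$;*

*(iii) for $\delta\in(0,1)$, an i.i.d. uniform sample with $N\ge C_nV^{-1}\log(1/(\delta V))$ has $H_2\le\ell$ with probability at least $1-\delta$.*

*Proof.* Let $r=r_2(\ell)\le\ell/4$, and note that $V\le r\le1/4$. Consider open boxes with one side $\ell+2r$ and all other sides $2r$. The cube contains

$$K=\Big\lfloor\frac2{\ell+2r}\Big\rfloor\Big\lfloor\frac1r\Big\rfloor^{n-1}\ge\frac{2^{-n}}V$$

disjoint boxes of this kind. If one of them misses the sample, its central segment shows that $H_2\ge\ell$. This proves (i).

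Each box has probability $p\le V$. The number $Z$ of empty boxes has $\operatorname{Var}Z\le\mathbb EZ$, because $(1-2p)^N\le(1-p)^{2N}$. Under the hypothesis of (ii),

$$\mathbb EZ=K(1-p)^N\ge Ke^{-2VN}\ge2^{-n}V^{-1/2}.$$

Chebyshev's inequality gives $\mathbb P[Z=0]\le1/\mathbb EZ$, proving (ii).

Part (iii) is a standard net argument, as in [14]. Take an $r/4$-net in $\mathcal D$ with at most $(b_n/r)^n$ points. Consider a segment $I'$ of length at least $\ell/2$ joining two net points. There are at least $\ell/(2r)$ disjoint open balls of radius $r/2$ centered on $I'$, and each has an orthant inside $\mathcal D$. The $r/2$-neighborhood of $I'$ thus has probability at least $c_nV$. Here $b_n,c_n>0$ depend only on $n$. All these neighborhoods meet the sample, except with probability at most

$$(b_n/V)^{2n}e^{-c_nNV},$$

which is at most $\delta$ if $C_n$ is large enough.

Every segment $I\subset\mathcal D$ of length $\ell$ is within Hausdorff distance $r/4$ of some such $I'$. On the event above, $\mathbf d(I,\mathbf x)<r$. Longer segments contain one of length $\ell$, and $r_2$ is increasing, so $H_2\le\ell$. ∎

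**Corollary 1.** *Let $n\ge2$, $\mathcal D=[-1,1]^n$ and $\varepsilon=0$. Suppose that $\alpha(s)=\lambda s^q$ on $[0,1]$, and put*

$$\kappa=L/\lambda,\qquad\mu=1+(q+1)(n-1)/2.$$

*For all sufficiently large $N$, the worst-case simulation errors over $\mathcal C$ are as follows, up to factors depending only on $n$.*

| Sample | Method | Worst-case error |
|---|---|---|
| $\mathbf x_M$ | (2), with any choice of minimizer | at least $(\kappa N^{-1/n})^{1/q}$ |
| $\mathbf x_M$ | (3), and the best method | $(\kappa N^{-2/n})^{1/(q+1)}$ |
| i.i.d. uniform, with probability tending to one | (3), and the best method | $(\kappa^{(n-1)/2}\log N/N)^{1/\mu}$ |
| any $N$ points | any method | at least $(\kappa^{(n-1)/2}/N)^{1/\mu}$ |

*Proof.* The first two rows follow from Theorems 2 and 3. For the others, $V=\ell^\mu\kappa^{-(n-1)/2}$. Apply Theorems 2 and 4 with $\delta=1/N$, taking $V$ to be suitable multiples of $\log N/N$ and of $1/N$. ∎

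For exponential contraction, the factor $\kappa$ in (1) becomes $\sqrt\kappa$ on the grid and $\kappa^{(n-1)/(2n)}$ on random points. For $q>1$ the exponent of $N$ improves, and random points beat the grid by a power of $N$. The rates quoted in the abstract are the case $n=q=3$.

### E. Discussion

Contraction in a known constant quadratic metric reduces to the Euclidean case by a linear change of coordinates. State-dependent metrics are not covered. The field conditions are imposed on $\mathbb R^n$ because Lemma 1 uses the reflected points $m_k-\xi_k$, which may lie outside $\mathcal D$.

For random samples, the worst case over $g$ is taken after the points are drawn. The upper bounds therefore hold for all $g\in\mathcal C$ at once, while the fields in the lower bound depend on the sample. Theorem 3(iii) concerns exact minimizers of (2). Problem (3), like (2), is infinite dimensional, and we make no claim about the cost of solving it.

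## IV. Conclusions

For the contracting class $\mathcal C$, the best worst-case simulation error is determined by the noise level and the longest empty tube in the sample. The covering-radius bound of [1] has the right order for Lipschitz-minimal interpolation, but that method can lose a power of the sample size. Adding dissipativity and invariance constraints makes it optimal within an absolute factor on every sample.

Three questions remain open. For the larger class $\mathcal B$ and a general sample, we only locate the optimal error between $H_1/12$ and (1). We do not know how much of the logarithmic factor in Theorem 4 can be removed by a deterministic sample. Finally, our lower bounds do not apply when sample points are chosen adaptively.

## References

[1] A. C. B. de Oliveira, R. Wang, I. R. Manchester, and E. D. Sontag, "Remarks on Lipschitz-minimal interpolation: Generalization bounds and neural network implementation," arXiv:2603.19524, 2026.

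[2] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[3] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066, 2026.

[4] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, vol. 40, 2004.

[5] C. Schötz and M. Siebel, "Lower bounds for nonparametric estimation of ordinary differential equations," arXiv:2407.14993, 2024.

[6] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[7] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[8] V. Sindhwani, S. Tu, and M. Khansari, "Learning contracting vector fields for stable imitation learning," arXiv:1804.04878, 2018.

[9] I. Ziemann, H. Sandberg, and N. Matni, "Single trajectory nonparametric learning of nonlinear dynamics," arXiv:2202.08311, 2022.

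[10] T. Donchev and E. Farkhi, "Stability and Euler approximation of one-sided Lipschitz differential inclusions," *SIAM J. Control Optim.*, vol. 36, 1998.

[11] Y. Solomon and B. Weiss, "Dense forests and Danzer sets," *Ann. Sci. Éc. Norm. Supér.*, vol. 49, 2016.

[12] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[13] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[14] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.
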